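# The exact temperature at which the spurious memories of the Hopfield network disappear

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network recalls its stored patterns, but it also recalls mixtures of them, known as spurious memories. In 1985, Amit, Gutfreund and Sompolinsky predicted that thermal noise removes all of these above the temperature $T\approx0.46$, while the patterns survive up to $T=1$. The prediction rests on an analysis of symmetric mixtures and a numerical exploration of asymmetric ones. In the first part of this work, we prove it for every number $p$ of patterns: the mean-field free energy has a spurious local minimum if and only if $p\ge3$ and $T<T_*=0.45979\ldots$. In the second part, we consider networks of $N$ neurons with $p^3\log N=o(N)$ and $T_*<T<1$. We show that their free energy has exactly $2p$ local minima, and that the analog retrieval dynamics reaches one of them from almost every initial state.

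## 1. Introduction

The Hopfield network [1, 2] is the basic model of associative memory. It stores $p$ binary patterns as minima of an energy function and retrieves them by descent. The storage rule also creates minima that overlap several patterns at once, and the descent may end in one of them. The classical remedy is to run the network at a positive temperature $T$ or, for analog neurons, at a finite gain $1/T$.

Amit, Gutfreund and Sompolinsky [3] studied how much noise is needed. They computed the stability of the *symmetric* mixtures, whose nonzero overlaps have equal magnitude, and found that the mixture of three patterns is the last to become unstable, at $T\approx0.46$. They explored the *asymmetric* solutions numerically. Their conclusion, that only the patterns are stable for $0.46<T<1$, has become a standard statement of the subject [4, 5].

Several parts of this picture have since been made rigorous. Koch and Piasko [6] described the symmetric solutions. The global minima and their neighbourhoods are well understood, even when $p$ grows with the network; see Bovier and Gayrard [7]. More recently, Gayrard [8] constructed a large family of asymmetric local minima at zero temperature, and pointed out that earlier knowledge of spurious memories is empirical outside the simplest cases. None of these results excludes a stable asymmetric mixture above $0.46$, and to the best of our knowledge no proof has been given. The difficulty is that the solutions of the mean-field equations have not been classified, and $p$ is arbitrary.

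In this work, we prove the prediction without classifying the solutions. Each pair of patterns yields four relations for a function of one variable, in which the remaining patterns act as independent noise. When the third largest overlap is large, a moment argument shows that the mixture of three patterns is extremal. When it is small, a Fourier estimate shows that the relations cannot hold. All numerical constants in the proof come from explicit closed-form expressions.

Section 2 introduces the model. Section 3 determines the threshold (Theorem 8), and Section 4 treats finite networks (Theorem 10). Section 5 concludes. Two longer proofs are given in the appendices.

## 2. Hopfield model and mean-field equations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the coordinate vectors, and $\operatorname{sinc}x=(\sin x)/x$.

### 2.1. Free energy

Let $\Xi$ be an $N\times p$ matrix of independent uniform signs. Its columns are the patterns, and we denote its rows by $\xi^{(1)},\dots,\xi^{(N)}$. The analog network with Hebbian couplings $J=\Xi\Xi^{\mathsf T}/N$ iterates
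$$x\leftarrow\tanh(Jx/T),\qquad x\in\mathbb R^N,\tag{1}$$
where $\tanh$ acts entrywise. The overlap vector $m=\Xi^{\mathsf T}x/N$ then follows $m\leftarrow m-\nabla f_N(m)$, where
$$f_N(m)=\frac{\|m\|^2}{2}-\frac TN\sum_{i=1}^N\log\cosh\frac{m\cdot\xi^{(i)}}T .$$
This is also the free energy function of the binary network at temperature $T$ [3, 7]. Its expectation is
$$f(m)=\frac{\|m\|^2}{2}-T\,\mathbb E\log\cosh\frac{m\cdot\xi}{T},$$
with $\xi$ uniform on $\{-1,1\}^p$. In terms of the *weights* $u=m/T$,
$$\nabla f=Tu-\mathbb E[\xi\tanh(u\cdot\xi)],\qquad \nabla^2f=I-T^{-1}\mathbb E[\xi\xi^{\mathsf T}\operatorname{sech}^2(u\cdot\xi)].\tag{2}$$
For $T\ge1$ the function $f$ is convex, so we assume $0<T<1$ throughout.

### 2.2. Retrieval states and spurious memories

Let $m_T$ be the positive solution of $m=\tanh(m/T)$.

**Definition 1.** The *retrieval states* are the $2p$ vectors $\pm m_Te_j$. Any other local minimizer of $f$ is a *spurious memory*. A point is *weakly stable* if $\nabla f=0$ and $\nabla^2f\succeq0$ there.

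The critical points with at most one nonzero coordinate are the origin and the retrieval states. The Hessian is negative definite at the origin. It is positive definite at the retrieval states, since $\operatorname{sech}^2x<(\tanh x)/x$ for $x>0$.

### 2.3. The mixture of three patterns

For $b>0$, the weights $u=b(e_1+e_2+e_3)$ give a critical point exactly when
$$T=T_3(b):=\frac{\tanh b+\tanh3b}{4b}.$$
The function $T_3$ decreases from $1$ to $0$. Put
$$\Delta(b)=4b\cosh^2b\,\big(T_3(b)-\operatorname{sech}^2b\big)=\frac{\sinh4b}{2\cosh2b-1}-4b .$$
With $q=\cosh2b$, we have $\Delta'=8q(q-1)(q-2)/(2q-1)^2$. Hence $\Delta$ has a unique positive zero $u_*$ and is positive beyond it. We define
$$T_*=T_3(u_*)=\operatorname{sech}^2u_* .$$
Numerically, $u_*\approx0.9395$ and $T_*\approx0.45979$. We use only $\Delta(0.939)<0<\Delta(0.94)$, which gives
$$u_*<0.94,\qquad T_*>0.459,\qquad\tanh u_*>0.734 .$$

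The following computation goes back to [3].

**Lemma 2.** *Let $p\ge3$. The mixture of three patterns is a strict local minimizer if $T<T_*$. It is not a local minimizer if $T=T_*$.*

*Proof.* Put $y_1=\operatorname{sech}^2b$ and $y_3=\operatorname{sech}^23b$. The matrix $\mathbb E[\xi\xi^{\mathsf T}\operatorname{sech}^2(u\cdot\xi)]$ has eigenvalues $y_1$ (twice), $(y_1+3y_3)/4$, and $(3y_1+y_3)/4$ ($p-3$ times). The largest is $y_1$. If $T<T_*$, then $b>u_*$, so $y_1<T$ and the Hessian is positive definite.

If $T=T_*$, the second derivative of $f$ along $2e_1-e_2-e_3$ vanishes. The third derivative equals $12\,T^{-2}\tanh''(u_*)\ne0$. ∎

## 3. Stable solutions of the mean-field equations

### 3.1. Assumptions

Consider a weakly stable point with at least two nonzero coordinates. Since $f$ is invariant under signed permutations, we may suppose $u_1\ge u_2\ge\dots\ge0$. For a pair $i<j$ with $u_j>0$, put
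$$s=u_i+u_j,\qquad d=u_i-u_j,\qquad R=\sum_{l\ne i,j}u_l\xi_l,\qquad\psi(x)=\mathbb E\tanh(x+R).$$
The function $\psi$ is odd. Testing the gradient and the Hessian in (2) against $e_i\pm e_j$ gives
$$\psi(s)=Ts,\qquad\psi(d)=Td,\qquad\psi'(s)\le T,\qquad\psi'(d)\le T.\tag{3}$$

In Section 4 we shall need limits as $p\to\infty$. We therefore allow infinitely many weights, and we add to every $R$ a term $\sigma\zeta$, where $\sigma\ge0$ is fixed and $\zeta$ is an independent standard Gaussian variable. Our assumptions are:

- $\mathcal A_1$: $u_1\ge u_2\ge\dots\ge0$, $\sum u_l^2<\infty$ and $u_2>0$.
- $\mathcal A_2$: $T\ge T_*$, and (3) holds for every pair $i<j$ with $u_j>0$.

### 3.2. Bounds on the weights

Put $z=\sinh^2x$. We have
$$\frac{\tanh(x+r)+\tanh(x-r)}2=\frac{\sinh x\cosh x}{z+\cosh^2r},\tag{4}$$
and the integral of (4) over $r\in[0,\infty)$ equals $x$. Since $R$ is symmetric, it follows that $\psi(x)-Tx=\sinh x\cosh x\;\Phi_{R,T}(z)$, where
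$$\Phi_{R,T}(z)=\mathbb E\frac1{z+\cosh^2R}-T\int_0^\infty\frac{dr}{z+\cosh^2r}.$$
This function is analytic for $z>-1$. Its zeros bound the temperature, by an argument of Chebyshev–Markov type (see [9] for the classical theory).

**Lemma 3.** *Let $T,T_0>0$. Let $z_1,\dots,z_n$ be zeros of $\Phi_{R,T}$ and $z^0_1,\dots,z^0_n$ be zeros of $\Phi_{R_0,T_0}$, each repeated at most as often as its multiplicity, with $0\le z_l^0\le z_l$. Suppose that a monic polynomial $P$ of degree $n$ is nonnegative on $[1,\infty)$ and satisfies $P(\cosh^2R_0)=0$ almost surely. Then $T\le T_0$, and the inequality is strict if $z_l^0<z_l$ for some $l$.*

*Proof.* Put $g(C)=1-P(C)/\prod_l(C+z_l)$, and define $g_0$ in the same way from the $z_l^0$. By partial fractions, $g$ is a linear combination of the functions $(C+z_l)^{-k}$, with $k\ge1$ at most the multiplicity of $z_l$. Therefore
$$T\int_0^\infty g(\cosh^2r)\,dr=\mathbb E\,g(\cosh^2R)\le1 .$$
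Likewise, $T_0\int_0^\infty g_0(\cosh^2r)\,dr=1$. Finally, $g\ge g_0$ on $[1,\infty)$, with strict inequality outside the zeros of $P$ if some $z_l^0<z_l$. ∎

**Lemma 4.** *Under $\mathcal A_1$ and $\mathcal A_2$, every pair satisfies $s\le2u_*$. Every pair with $d>0$ satisfies $s<1.54$.*

*Proof.* Write $\Phi=\Phi_{R,T}$, $z_s=\sinh^2s$ and $z_d=\sinh^2d$. By (3), $\Phi(z_s)=0$ and $\Phi'(z_s)\le0$. Thus either $z_s$ is a multiple zero, or $\Phi$ is positive just to its left.

If $d=0$, then $\Phi(0)=\psi'(0)-T\le0$, so $\Phi$ has at least two zeros in $[0,z_s]$, counted with multiplicity. If $d>0$, then also $\Phi(z_d)=0$ and $\Phi'(z_d)\le0$, so $\Phi$ has at least three zeros in $[z_d,z_s]$. In both cases one of them is $z_s$.

For the first claim, take $R_0=\pm u_*$ and $T_0=T_*$. By the definition of $T_*$, the function $\Phi_{R_0,T_0}$ vanishes at $0$ and at $\sinh^22u_*$. If $s>2u_*$, Lemma 3 with $P=(C-\cosh^2u_*)^2$ gives $T<T_*$, a contradiction.

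For the second claim, take $T_0=0.459$ and $C_1=3(1-T_0)/T_0$. Let $\cosh^2R_0$ equal $C_1$ with probability $(1-T_0)/(1-1/C_1)\approx0.754$, and $1$ otherwise. Then
$$(1+z)\,\Phi_{R_0,T_0}(z)=1-\frac{1-T_0}{1+z/C_1}-T_0\,x\coth x .$$
Since $x\coth x=1+z/3+O(z^2)$, there is a double zero at $z=0$. The right-hand side is approximately $0.00827$ at $x=1$ and $-0.00036$ at $x=1.54$, so there is a third zero below $\sinh^21.54$. If $d>0$ and $s\ge1.54$, Lemma 3 with $P=(C-1)(C-C_1)^2$ gives $T\le0.459<T_*$, again a contradiction. ∎

### 3.3. The case of a large third weight

**Lemma 5.** *Under $\mathcal A_1$ and $\mathcal A_2$, if $u_3>0.77$, then $T=T_*$, $\sigma=0$ and $u=(u_*,u_*,u_*,0,\dots)$.*

*Proof.* Lemma 4, applied to the pair $(1,3)$, gives $u_1=u_2=u_3=:b\le u_*$. Put $R'=\sigma\zeta+\sum_{l\ge4}u_l\xi_l$ and $\Psi(x)=\mathbb E\tanh(x+R')$. For the pair $(1,2)$, relations (3) give
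$$4bT=\Psi(b)+\Psi(3b),\qquad\Psi'(b)\le T .$$
Let $\tau=\tanh b$, $\varepsilon=\cosh^2b/\cosh^23b$, and
$$\eta=\frac{\cosh^2b}{\sinh^2b+\cosh^2R'}\in(0,1].$$
From (4) we obtain
$$\Psi(b)=\tau\,\mathbb E\eta,\qquad\Psi'(b)=\mathbb E\big[\eta\operatorname{sech}^2b+2\tau^2\eta(1-\eta)\big],$$
$$\Psi(3b)=\tanh3b\;\mathbb E\frac{\eta}{\eta+\varepsilon(1-\eta)}\le\mathbb E\Big[\eta\tanh3b+(1-\eta)\frac\eta{\eta+\varepsilon}\Big].$$
Set $\lambda=1/(1.95b-1)>0$, so that $(1+\lambda)/(4b)\le0.49\lambda$. The inequality $T\le(1+\lambda)T-\lambda\Psi'(b)$ now yields
$$T\le\mathbb E\big[\eta\,Q_1+(1-\eta)\,Q_2(\eta)\big],\tag{5}$$
where
$$Q_1=(1+\lambda)T_3(b)-\lambda\operatorname{sech}^2b,\qquad Q_2(\eta)=\lambda\Big(\frac{0.49\,\eta}{\eta+\varepsilon}-2\tau^2\eta\Big).$$

We first bound $Q_1$. On $[b,u_*]$ we have $\operatorname{sech}^2x\ge T_*$, and $\tanh x\operatorname{sech}^2x$ decreases because $\tanh^2x>1/3$. Hence
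$$4b\,(T_3(b)-T_*)=\int_b^{u_*}\big(4T_*-\operatorname{sech}^2x-3\operatorname{sech}^23x\big)dx\le3T_*(u_*-b),$$
$$\operatorname{sech}^2b-T_*=\int_b^{u_*}2\tanh x\operatorname{sech}^2x\,dx\ge1.468\,T_*(u_*-b).$$
Since $1+\lambda=1.95\,b\lambda$, we get
$$Q_1-T_*\le\lambda T_*(u_*-b)(1.4625-1.468).$$
So $Q_1\le T_*$, with equality only if $b=u_*$.

Next put $\nu(b)=\tau\sqrt\varepsilon=\sinh b/\cosh3b$. By the arithmetic–geometric mean inequality,
$$\frac{Q_2}\lambda=0.49+2\nu^2-\frac{0.49\,\varepsilon}{\eta+\varepsilon}-2\tau^2(\eta+\varepsilon)\le(0.7-\sqrt2\,\nu)^2 .$$
We claim that $(0.7-\sqrt2\nu)^2<0.459\,(1.95b-1)$ for $b\ge0.77$. At $b=0.77$ we have $\nu=0.1667\ldots$, and the two sides are $0.215\ldots$ and $0.230\ldots$. For $b\ge0.77$,
$$0\le-\nu'=\nu\,(3\tanh3b-\coth b)\le2\nu\le0.34 .$$
The left side thus has slope below $0.68$, while the right side has slope above $0.89$. The claim follows, and so $Q_2<0.459<T_*$.

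As $T\ge T_*$, inequality (5) forces $T=T_*$, $b=u_*$ and $\eta=1$ almost surely. The last condition means $R'=0$. ∎

### 3.4. The case of a small third weight

**Lemma 6.** *Assumptions $\mathcal A_1$ and $\mathcal A_2$ cannot hold with $u_3\le0.77$.*

*Proof.* See Appendix A. ∎

Lemmas 5 and 6 together give the following statement.

**Proposition 7.** *Under $\mathcal A_1$ and $\mathcal A_2$, we have $T=T_*$, $\sigma=0$ and $u=(u_*,u_*,u_*,0,\dots)$.*

We can now state our main result.

**Theorem 8.** *Let $p\ge1$ and $0<T<1$. The free energy $f$ has a spurious memory if and only if $p\ge3$ and $T<T_*$. Moreover, if $T>T_*$, the Hessian has a negative eigenvalue at every critical point other than the retrieval states.*

*Proof.* A weakly stable point that is not a retrieval state has at least two nonzero coordinates. After a signed permutation, it satisfies $\mathcal A_1$ and (3) with $\sigma=0$. For $p\le2$ this is impossible, since $\psi=\tanh$ is strictly concave on $[0,\infty)$. For $T>T_*$ it is impossible by Proposition 7. For $T=T_*$ the point is a mixture of three patterns, which is not a local minimizer by Lemma 2. The same lemma provides a spurious memory when $p\ge3$ and $T<T_*$. ∎

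## 4. Spurious memories of finite networks

### 4.1. A bound that is uniform in the number of patterns

To pass from $f$ to $f_N$ with $p$ growing, we need a quantitative form of Theorem 8.

**Proposition 9.** *Let $T_*<T<1$ and $r>0$. There is $\delta=\delta(T,r)>0$ such that, for every $p$, any $m$ with*
$$\|m\|\le2,\qquad\|\nabla f(m)\|\le\delta/p,\qquad\nabla^2f(m)\succeq-(\delta/p)I$$
*lies within distance $r$ of a retrieval state.*

*Proof.* See Appendix B. ∎

### 4.2. Local minima and retrieval dynamics

We use two published facts.

- Let $\phi$ be real analytic. A bounded sequence converges if $\phi(m_n)-\phi(m_{n+1})\ge\kappa\|\nabla\phi(m_n)\|\,\|m_{n+1}-m_n\|$ for some fixed $\kappa>0$, and if $\phi(m_{n+1})=\phi(m_n)$ implies $m_{n+1}=m_n$ [11].
- Let a $C^1$ map of $\mathbb R^p$ have an everywhere invertible Jacobian. The initial points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set [12].

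**Theorem 10.** *Fix $T_*<T<1$, and let $p=p(N)$ satisfy $p^3\log N=o(N)$. Almost surely, for all large $N$:*

1. *The function $f_N$ has exactly $2p$ local minimizers, one within $o(1)$ of each retrieval state. Its Hessian has a negative eigenvalue at every other critical point.*
2. *For Lebesgue-almost every initial state $x\in\mathbb R^N$, iteration (1) converges, and its overlap vector tends to one of these minimizers.*

*Proof.* For a unit vector $v$, the variables $(v\cdot\xi)\tanh(m\cdot\xi/T)$ and $(v\cdot\xi)^2\operatorname{sech}^2(m\cdot\xi/T)$ are subexponential with universal constants. They are $O(p^{3/2})$-Lipschitz in $(m,v)$. Apply Bernstein's inequality on an $N^{-2}$-net of size $e^{O(p\log N)}$, and then the Borel–Cantelli lemma. Almost surely,
$$\sup_{\|m\|\le2}\Big(\|\nabla f_N-\nabla f\|+\|\nabla^2f_N-\nabla^2f\|\Big)=O\Big(\sqrt{\tfrac{p\log N}N}\Big)=o(1/p).\tag{6}$$
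At $m=0$, this gives $\|\Xi^{\mathsf T}\Xi/N-I\|\to0$. So $\Xi$ has rank $p$, and all critical points of $f_N$ satisfy $\|m\|\le\|\Xi\|/\sqrt N\le2$.

Since $\mathbb E(v\cdot\xi)^4\le3$, the Hessian of $f$ is Lipschitz with a constant independent of $p$. At the retrieval states it is a positive multiple of $I$, with a factor depending only on $T$. Hence there is $r=r(T)<m_T/2$ such that $f$ is strongly convex, uniformly in $p$, on the balls of radius $r$ about these states. By (6), each ball contains exactly one critical point of $f_N$, which is a local minimizer at distance $o(1)$ from the centre. By (6) and Proposition 9, no critical point outside the balls has a positive semidefinite Hessian. This proves the first part.

Since $\nabla^2f_N\preceq I$, the map $h(m)=m-\nabla f_N(m)$ satisfies
$$f_N(m)-f_N(h(m))\ge\tfrac12\|\nabla f_N(m)\|^2 .$$
Its orbits are bounded, so by [11] they converge, necessarily to critical points. Its Jacobian $I-\nabla^2f_N$ is positive definite because $\Xi$ has rank $p$. By [12] and the first part, almost every orbit converges to one of the $2p$ minimizers. Finally, the surjective linear map $x\mapsto\Xi^{\mathsf T}x/N$ pulls null sets back to null sets, and the next state $\tanh(\Xi m/T)$ is a continuous function of $m$. ∎

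## 5. Conclusion

We have shown that the mixture of three patterns is the last spurious memory to disappear as the temperature rises, whatever the number of patterns. The window $T_*<T<1$ predicted in [3] therefore contains no spurious memory, symmetric or asymmetric. The same holds for finite networks when $p^3\log N=o(N)$. We do not claim that this growth condition is optimal.

## Appendix A. Proof of Lemma 6

We use the pair $(1,2)$ and write $b=u_3$. By (3),
$$\mathcal I:=\frac{\psi(d)}d-\frac{\psi(s)}s\le0,$$
where $\psi(d)/d$ means $\psi'(0)$ if $d=0$. We shall prove that $\mathcal I>0$.

If $b=0$, then $R=\sigma\zeta$. For $\sigma>0$, let $\gamma$ be its density. Then
$$\psi''(x)=\int_0^\infty\tanh''(r)\,[\gamma(r-x)-\gamma(r+x)]\,dr<0\quad\text{for }x>0.\tag{7}$$
For $\sigma=0$, we have $\psi=\tanh$. In both cases $\psi$ is strictly concave on $[0,\infty)$, so $\mathcal I>0$. From now on, $0<b\le b_0:=0.77$.

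### A.1. Fourier representation

Put
$$c=\frac\pi2,\qquad a=\frac{\pi}{2b_0}=2.03999\ldots,\qquad t_b=\frac\pi{2b}\ge a,\qquad k(t)=\frac t{\sinh ct}.$$
The variable $R$ has variance $V=\sigma^2+\sum_{l\ge3}u_l^2$ and characteristic function
$$F(t)=e^{-\sigma^2t^2/2}\prod_{l\ge3}\cos u_lt .$$
The identity $\tanh x=\int_0^\infty\sin(xt)/\sinh(ct)\,dt$ gives
$$T=\int_0^\infty\operatorname{sinc}(ts)\,kF\,dt,\qquad\mathcal I=\int_0^\infty w\,kF\,dt,\qquad w(t)=\operatorname{sinc}(td)-\operatorname{sinc}(ts).\tag{8}$$

We control $F$ through its largest weight, as is customary for Rademacher sums; see for example [10]. On $[0,t_b]$, the function $F$ is nonincreasing and $0\le F\le e^{-Vt^2/2}$. Moreover,
$$|F(t)|\le|\cos bt|\le b\,|t-t_b|\quad(t\ge0),\qquad|F(2t_b-t)|\le F(t)\quad(0\le t\le t_b).\tag{9}$$
The last inequality holds factor by factor, since $u_lt\le u_l(2t_b-t)\le\pi-u_lt$.

We next bound $w$. We have $s-d\ge2b$. By Lemma 4, either $d=0$ and $s<1.88$, or $s<1.54$. Recall that $\operatorname{sinc}$ decreases on $[0,\pi]$, is nonpositive on $[\pi,2\pi]$, and is at most $1/(2\pi)$ afterwards.

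For $\alpha,\beta\ge0$ with $\alpha+\beta\le\pi$,
$$\cos\alpha+\cos\beta-1-\cos(\alpha+\beta)=4\sin\tfrac\alpha2\sin\tfrac\beta2\cos\tfrac{\alpha+\beta}2\ge0 .$$
Since $\operatorname{sinc}x=\int_0^1\cos(xv)\,dv$, it follows that $\operatorname{sinc}\alpha-\operatorname{sinc}(\alpha+\beta)\ge1-\operatorname{sinc}\beta$. Consequently,
$$w(t)\ge1-\operatorname{sinc}(2bt)\qquad\text{if }ts\le\pi\text{ or }t\le a.\tag{10}$$
Indeed, if $t\le a$ and $ts>\pi$, then $d=0$ and $ts<2\pi$, so $w\ge1$, while $2bt\le\pi$.

Finally, $|w|\le1+1/(2bt)$, and $1/\sinh ct\le2.004\,e^{-ct}$ for $t\ge a$. Thus
$$|w(t)|\,k(t)\le M_b(t):=2.004\Big(t+\frac1{2b}\Big)e^{-ct}\qquad(t\ge t_b).\tag{11}$$

### A.2. A bound on the variance

We claim that
$$V+\tfrac43b^2<2.7 .\tag{12}$$
On $[0,t_b]$ we have $\operatorname{sinc}(ts)\le e^{-2b^2t^2/3}$. For $ts\le\pi$ this follows from $\operatorname{sinc}x\le e^{-x^2/6}$, and otherwise from $1/(2\pi)<e^{-\pi^2/6}$. If (12) fails, then (8) and (9) give
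$$T\le\int_0^\infty e^{-2.7t^2/2}\,k(t)\,dt+\frac{1.002}{c^2}e^{-ca}.$$
The last term is below $0.017$.

For the integral, use $k(t)\le(2/\pi)/(1+\pi^2t^2/24)$. Put $\mu=\pi^2/(24\cdot2.7)$ and $Y=\mu\zeta^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\frac Y{1+Y}\ge\frac{(\mathbb EY)^2}{\mathbb E[Y(1+Y)]}=\frac\mu{1+3\mu}.$$
The integral is therefore at most
$$\sqrt{\frac2{2.7\pi}}\;\mathbb E\frac1{1+Y}\le\sqrt{\frac2{2.7\pi}}\Big(1-\frac\mu{1+3\mu}\Big)<0.435 .$$
This gives $T<0.452<T_*$, a contradiction. So (12) holds.

### A.3. Case $b\le1/2$

We split the integral $\mathcal I$ at $1.7$ and at $t_b\ge\pi$.

*The interval $[0,1.7]$.* Here (10) gives $w\ge\frac23b^2t^2(1-b^2t^2/5)$, and $k\ge\frac2\pi e^{-\pi^2t^2/24}$. By the product formula for the cosine, $F$ is $e^{-\sigma^2t^2/2}$ times a product of factors $1-\beta t^2$. Each coefficient satisfies $\beta\le4b^2/\pi^2<1/9$, and their sum is $(V-\sigma^2)/2$.

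We have $1-\beta t^2\ge(1-t^2/9)^{9\beta}$ for $0\le\beta\le1/9$, and $e^{-\beta t^2}\ge(1-t^2/9)^{9\beta}$ for all $\beta\ge0$. By (12), $9(b^2/5+V/2+\pi^2/24)<16$. Hence
$$\frac1{b^2}\int_0^{1.7}wkF\,dt\ge\frac4{3\pi}\int_0^{1.7}t^2\Big(1-\frac{t^2}9\Big)^{16}dt\ge\frac4{3\pi}\Big[\frac{27}2B\big(\tfrac32,17\big)-\frac{27}{34}\Big(1-\frac{1.7^2}9\Big)^{17}\Big]>0.07,$$
where $B$ is the beta function. The bracket equals $0.1659\ldots$.

*The interval $[1.7,t_b]$.* This contribution is nonnegative. For $d=0$ this is clear, since $w\ge0$. For $d>0$, write $w(t)=-\int_d^st\operatorname{sinc}'(xt)\,dx$. The function $L(t)=t\,k(t)F(t)$ is nonnegative and nonincreasing on the interval. By the second mean value theorem, for each $x\in[d,s]$ there is $t'\ge1.7$ such that
$$-\int_{1.7}^{t_b}\operatorname{sinc}'(xt)L(t)\,dt=\frac{L(1.7)}x\big(\operatorname{sinc}(1.7x)-\operatorname{sinc}(t'x)\big).$$
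This is nonnegative, because $1.7x<2.62$ and $\operatorname{sinc}2.62>1/(2\pi)$.

*The interval $[t_b,\infty)$.* By (9) and (11),
$$\frac1{b^2}\int_{t_b}^\infty|wkF|\,dt\le\frac{2.004}b\,e^{-\pi^2/(4b)}\Big(\frac{\pi+1}{2bc^2}+\frac2{c^3}\Big).$$
The right-hand side increases with $b$ on $(0,1/2]$ and equals $0.0632\ldots$ at $b=1/2$.

Adding the three contributions gives $\mathcal I>0$.

### A.4. Case $1/2\le b\le b_0$

Using (9) and (11), we fold the interval $[t_b,2t_b]$ onto $[0,t_b]$:
$$\mathcal I\ge\int_0^{t_b}D(t)F(t)\,dt-\int_{2t_b}^\infty M_b(t)\,|\cos bt|\,dt,\qquad D(t)=w(t)k(t)-M_b(2t_b-t).\tag{13}$$
Put $K=\pi+\frac12$ and $\omega=2.004\,e^{-a\pi}<0.003301$.

Fix $t\le a$. The quantity $(1-\operatorname{sinc}2bt)/b^2$ decreases with $b$. The quantity
$$b^{-2}M_b(2t_b-t)=2.004\,b^{-2}(K/b-t)\,e^{-c\pi/b+ct}$$
increases with $b$, since its logarithmic derivative is at least $(\pi^2/2-3.76\,b)/b^2>0$. With $\theta=b_0t\in[0,\pi/2]$, inequality (10) therefore gives
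$$\frac{b_0^3}{b^2}D(t)\ge H(\theta):=H_+(\theta)-H_-(\theta),\tag{14}$$
where
$$H_+=\frac{\theta-\sin\theta\cos\theta}{\sinh a\theta},\qquad H_-=\omega\,(K-\theta)\,e^{a\theta}.$$

*Step 1: the sign of $H$.* The ratio $H_+/H_-$ is a constant multiple of
$$\frac{\theta-\sin\theta\cos\theta}{\theta^2}\cdot\frac\theta{K-\theta}\cdot\frac\theta{\sinh a\theta}\cdot e^{-a\theta}.$$
Each factor is log-concave on $(0,\pi/2]$. For the first, note that it equals $2\int_0^1(1-v)\sin(2\theta v)\,dv$, which is concave. We also have $H(0)<0$ and $H_+(1.4)>0.14>0.13>H_-(1.4)$. So $\{H\ge0\}$ is an interval $[\theta_1,\theta_2]$ containing $1.4$. Put $t_2=\theta_2/b_0$, so that $1.8<t_2\le a$.

*Step 2: the integral of $H\cos^4\theta$.* We have
$$\int_0^{\pi/2}\theta^2\cos^4\theta\,d\theta=\frac{\pi^3}{64}-\frac{15\pi}{128}\approx0.11632,$$
$$\int_0^{\pi/2}\theta^4\cos^4\theta\,d\theta=\frac{3\pi^5}{1280}-\frac{15\pi^3}{256}+\frac{189\pi}{512}\approx0.06015 .$$
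The ratio of the second integral to the first is below $0.72^2$. Also,
$$H_+\ge\tfrac23\theta^2\cdot(1-\theta^2/5)\cdot\frac\theta{\sinh a\theta}.$$
The last two factors are positive, decreasing and convex functions of $\theta^2$; for the last one, use the product formula for $\sinh$. Their product has the same properties, so Jensen's inequality gives
$$\int_0^{\pi/2}H_+\cos^4\theta\,d\theta\ge\frac23\cdot0.1163\cdot\Big(1-\frac{0.72^2}5\Big)\frac{0.72}{\sinh0.72a}>0.0243 .$$
For $H_-$, we use
$$G(\alpha):=\int_0^{\pi/2}e^{\alpha\theta}\cos^4\theta\,d\theta=\frac{24e^{\alpha\pi/2}-\alpha^4-16\alpha^2-24}{\alpha(\alpha^2+4)(\alpha^2+16)} .$$
Since $G(a)\approx1.4403$ and $G'(a)\approx0.7542$,
$$\int_0^{\pi/2}H_-\cos^4\theta\,d\theta=\omega\,\big(KG(a)-G'(a)\big)<0.0149 .$$
As $H\le0$ beyond $\theta_2$, we conclude that $\int_0^{\theta_2}H\cos^4\theta\,d\theta>0.0094$.

*Step 3: the interval $[0,t_2]$.* By (12), $V<2.7-\frac13<4b_0^2$. Since $(\tan x)/x$ increases, for $t<a$ we have
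$$-(\log F)'(t)\le\frac V{b_0}\tan b_0t\le4b_0\tan b_0t .$$
Thus $\rho(\theta)=F(\theta/b_0)/\cos^4\theta$ is nondecreasing and at least $1$. By Step 1, $H\rho\ge\rho(\theta_1)H$ on $[0,\theta_2]$. With (14) and Step 2, this gives
$$\frac{b_0^4}{b^2}\int_0^{t_2}DF\,dt\ge\rho(\theta_1)\int_0^{\theta_2}H\cos^4\theta\,d\theta>0.0094 .\tag{15}$$

*Step 4: the interval $[t_2,t_b]$.* Here $1.8\le t\le\pi$, and we claim that $w\ge0.45$. If $ts\le\pi$, then (10) gives $w\ge1-\operatorname{sinc}1.8>0.45$. Otherwise $\pi<ts<2\pi$, and $d\le0.54$ gives $w\ge\operatorname{sinc}(0.54\pi)>0.58$.

Write $t=t_b-y$. Using $t\ge t_be^{-y/1.8}$ and $t_b\ge a$, we obtain
$$k(t)\ge2t_be^{-ct_b}\,e^{y},\qquad M_b(t_b+y)\le2t_be^{-ct_b}\cdot1.33\,e^{-1.19y}.$$
The function $1.33e^{-1.19y}-0.45e^y$ is decreasing, convex where it is positive, and negative at $y=1/2$. It is therefore at most $0.88\,(1-2y)_+$. Since $0\le F\le by$ and $2bt_b=\pi$,
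$$\frac{b_0^4}{b^2}\int_{t_2}^{t_b}DF\,dt\ge-\frac{0.88\,\pi}{24}\,\frac{b_0^4}{b^2}\,e^{-\pi^2/(4b)}>-0.0028 .\tag{16}$$
The worst case in the last inequality is $b=b_0$.

*Step 5: the interval $[2t_b,\infty)$.* Substitute $t=(\pi+y)/b$. The factor $b^{-4}e^{-c(\pi+y)/b}$ increases with $b\le b_0$, and $|\cos y|\le(3+\cos2y)/4$. Hence
$$\frac{b_0^4}{b^2}\int_{2t_b}^\infty M_b\,|\cos bt|\,dt\le\frac\omega4\Big[\frac{3K}a+\frac3{a^2}+\frac{Ka}{a^2+4}+\frac{a^2-4}{(a^2+4)^2}\Big]<0.0058 .\tag{17}$$

Inserting (15), (16) and (17) into (13), we find
$$\frac{b_0^4}{b^2}\,\mathcal I>0.0094-0.0028-0.0058>0 .$$
This completes the proof. ∎

## Appendix B. Proof of Proposition 9

Suppose that there are counterexamples $m^{(n)}=Tu^{(n)}$, in dimensions $p_n$, with $\delta_n\to0$. Make the weights nonnegative and nonincreasing, and pad them with zeros. Along a subsequence, $u_l^{(n)}\to u_l$ for each $l$, and $\|u^{(n)}\|^2\to\|u\|^2+\sigma^2$ for some $\sigma\ge0$.

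Since $u_l^{(n)}\le2/(T\sqrt l)$, the central limit theorem shows that, for each fixed pair $(i,j)$,
$$\sum_{l\ne i,j}u_l^{(n)}\xi_l\ \longrightarrow\ \sigma\zeta+\sum_{l\ne i,j}u_l\xi_l\qquad\text{in law}.$$
So the limit satisfies $\mathcal A_2$. As $T>T_*$, Proposition 7 gives $u_2=0$.

If $\sigma=0$, then $u^{(n)}\to u_1e_1$ in norm, with $Tu_1=\tanh u_1$ and $\operatorname{sech}^2u_1\le T$. Hence $Tu_1=m_T$, and $m^{(n)}$ approaches a retrieval state. This is a contradiction.

Now let $\sigma>0$. We take $n$ large and drop it from the notation. We have $\sum_{j\ge2}u_j^2\ge\sigma^2/2$. The indices $j\ge2$ with $u_j^2\ge\sigma^2/(4p)$ contribute at least $\sigma^2/4$ to this sum. One of them therefore satisfies $|\partial_jf|\le2u_j\|\nabla f\|/\sigma$.

Consider the pair $(1,j)$. Formula (2) gives
$$\frac{\psi(s)-\psi(d)}{s-d}=T-\frac{\partial_jf}{u_j}\ge T-\frac{2\delta}{\sigma p},\qquad\psi'(d)\le T+\frac\delta p .\tag{18}$$
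The weights in $R$ tend to zero uniformly, so $R\to\sigma\zeta$ in law. Thus $\psi$ and its derivatives converge locally uniformly. By (7), the limit has a negative second derivative on $(0,\infty)$. Differentiating (7) shows that its third derivative at $0$ is also negative.

Since $\psi''(0)=0$ for every $n$, there is $\kappa>0$ such that $\psi''(x)\le-\kappa x$ on $[0,4/T]$ for all large $n$. Therefore
$$\psi'(d)-\frac{\psi(s)-\psi(d)}{s-d}=-\frac1{s-d}\int_d^s(s-x)\,\psi''(x)\,dx\ge\frac{\kappa(s-d)^2}6\ge\frac{\kappa\sigma^2}{6p}.$$
By (18), the left-hand side is at most $(1+2/\sigma)\,\delta/p$. This is impossible as $\delta\to0$. ∎
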